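# Inner Iterations in Tikhonov-pFB Equilibrium Selection: Logarithmic for Almost All Step Sizes, Bounded for Equal Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-layer Tikhonov-pFB algorithm of Benenati, Ananduta and Grammatico selects an optimal equilibrium of a monotone generalized game, but its guarantee eventually requires infinitely many inner iterations. We determine how fast their number must grow, for selection functions with quadratic growth and non-summable regularization weights $\gamma_k\downarrow0$. The order is $\ln(1/\gamma_k)$ if the agents' primal step sizes are not all equal, or if they share a primal step size and a different dual one. Under logarithmic growth with too small a constant, the algorithm can converge to the *worst* variational equilibrium, even though the inner errors vanish. In contrast, a constant number of inner iterations suffices if all step sizes coincide and $1/\gamma_{k+1}-1/\gamma_k\to0$.

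## I. Introduction

A monotone game with shared constraints can have a continuum of variational generalized Nash equilibria (v-GNEs). It is then natural to seek one that minimizes a convex selection function $\phi$. Building on [2], Benenati, Ananduta and Grammatico [1] do so in two layers. The outer layer regularizes the game by $\gamma_k\nabla\phi$ and by a proximal term of weight $\alpha$. The inner layer runs $t_k$ warm-started iterations of the preconditioned forward-backward (pFB) method [3]. Their guarantee eventually needs exact inner solutions, which they point out as a drawback [1, Rem. 2, Table I].

On bounded domains, inner errors of size $o(\gamma_k)$ are enough [2], [4], at the cost of logarithmically many inner iterations [5]. A logarithmic inner loop also appears in [6], without selection. Single-layer methods avoid this factor [7], [8], so one may ask whether it is due to the algorithm or to its analysis. Freely chosen errors of constant relative size can make the proximal point method diverge [9], but truncation errors are determined by the game. Indeed, two projected steps of size $1/\alpha$, a value excluded in [1], give the convergent extragradient method [10]. We know of no earlier lower bound on the growth of $t_k$.

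In this paper, we show that the answer depends on the step sizes. For almost all of them, we construct a game on which selection fails if $t_k\to\infty$ more slowly than an explicit multiple of $\ln(1/\gamma_k)$ (Proposition 1). For selection functions with quadratic growth, we prove an upper bound of the same order on the unbounded primal-dual domain (Proposition 2). If the smallest step size $h$ is the one that enters the lower bound, both thresholds equal
$$\frac{1+O(h)}{2\alpha h}\,\ln\frac1{\gamma_k}.$$
Finally, for equal step sizes and slowly decaying weights, bounded $t_k$ suffices (Proposition 3). All proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\Phi$ for the norm induced by $\Phi\succ0$, and $e_i$ for the coordinate vectors. We set $a_+=\max(a,0)$ and, for $z\in\mathbb R^2$, $z^\perp=(z_2,-z_1)$.

*Operator theory.* We follow [11]. The normal cone of $\Omega$ is $\mathrm N_\Omega$. If $\mathcal J$ is the resolvent of a maximally monotone operator, then $\mathcal J$ and $\mathcal R=\mathrm{Id}-\mathcal J$ are firmly nonexpansive. In particular, $\|\mathcal R\zeta-\mathcal R\zeta'\|^2\le\langle\mathcal R\zeta-\mathcal R\zeta',\zeta-\zeta'\rangle$.

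## II. Equilibrium selection with a truncated inner layer

Each of $N\ge2$ agents minimizes a cost $J_i(x_i,x_{-i})$ over $x_i\in\mathcal X_i$, subject to $m$ shared constraints $\sum_iA_ix_i\le\sum_ib_i$. The agents communicate over a connected undirected graph with neighbour sets $\mathcal N_i$ and Laplacian $\mathcal L$.

**Assumption 1.** Each $J_i(\cdot,x_{-i})$ is convex and continuously differentiable, each $\mathcal X_i$ is compact and convex, and Slater's condition holds. The pseudogradient $F=(\nabla_{x_i}J_i)_i$ is monotone and $L_F$-Lipschitz.

Let $\mathcal X=\prod_i\mathcal X_i$, $\mathbf A=\operatorname{diag}(A_i)$, $\mathbf b=(b_i)_i$ and $\bar{\mathcal L}=\mathcal L\otimes I_m$. The primal, dual and auxiliary variables form $\omega=(x,\lambda,\nu)\in\Omega=\mathcal X\times\mathbb R^{Nm}_{\ge0}\times\mathbb R^{Nm}$. Define
$$D\omega=(0,\mathbf Ax+\bar{\mathcal L}\nu,0),\quad \mathcal B(\omega)=(F(x),\bar{\mathcal L}\lambda,0),\quad \mathcal C(\omega)=(D^\top-D)\omega+(0,\mathbf b,0).$$
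We take the sign of $\bar{\mathcal L}\lambda$ as in [3], so that $\mathcal B$ is monotone. The operator $\mathcal T=\mathrm N_\Omega+\mathcal B+\mathcal C$ is maximally monotone. It has zeros, and their primal parts are v-GNEs [3, Thm. 2]. The selection problem is
$$\phi^*=\min\{\phi(\omega):\omega\in\operatorname{zer}\mathcal T\}.\tag{1}$$

**Assumption 2.** The function $\phi$ is convex with $L_{\nabla\phi}$-Lipschitz gradient, and $\liminf\phi(\omega)/\|\omega\|^2>0$ as $\|\omega\|\to\infty$ in $\Omega$.

The solution set $\mathcal S$ of (1) is then nonempty, compact and convex. We write $d(\omega)=\operatorname{dist}(\omega,\mathcal S)$.

**Assumption 3.** We have $\alpha>0$, and $(\gamma_k)$ is positive, nonincreasing, vanishing and non-summable.

Let $\Psi^{-1}$ be the diagonal matrix of the primal, dual and auxiliary step sizes $\rho_i,\tau_i,\sigma_i$, and let $\Phi=\Psi-D-D^\top$. Set $L_G=\max(L_F,2\max_i|\mathcal N_i|)+\gamma_0L_{\nabla\phi}+\alpha$.

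**Assumption 4.** We have $\delta I\preceq\Phi\preceq2\delta I$ for some $\delta>\max(L_G^2/\alpha,2\alpha)$.

**Remark 1.** The tuning rule of [1, Assumption 6], with $\delta>2\alpha$, implies Assumption 4 by [1, Lem. 2]. Quadratic growth is stronger than the coercivity assumed in [1], but it holds for the selection function simulated there.

The pFB operator at outer iteration $k$ is
$$\mathcal P_k=\big(\mathrm{Id}+\Phi^{-1}(\mathrm N_\Omega+\mathcal C)\big)^{-1}\big(\mathrm{Id}-\Phi^{-1}(\mathcal B+\gamma_k\nabla\phi+\alpha(\mathrm{Id}-\omega^k))\big).$$
With $\mathcal G_k=\mathcal B+\mathcal C+\gamma_k\nabla\phi$, the relation $y^+=\mathcal P_k(y)$ reads
$$y^+=\operatorname{proj}_\Omega\big(y-\Psi^{-1}[\mathcal G_k(y)+\alpha(y-\omega^k)-2D(y^+-y)]\big).\tag{2}$$
This update is explicit when $(x,\nu)$ is computed before $\lambda$. The algorithm is
$$y^{k,0}=\omega^k,\qquad y^{k,t+1}=\mathcal P_k(y^{k,t}),\qquad\omega^{k+1}=y^{k,t_k},\tag{3}$$
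where $t_k\ge1$ may be prescribed or produced by any stopping rule. We denote by $\mathcal J_k$ the resolvent of $(\mathcal T+\gamma_k\nabla\phi)/\alpha$, and we set $\mathcal R_k=\mathrm{Id}-\mathcal J_k$. The next estimate comes from the proof of [1, Lem. 3].

**Lemma 1.** Under Assumptions 1–4, $\beta:=1-2\alpha/\|\Phi\|+L_G^2/\delta^2\in(0,1)$. The map $\mathcal P_k$ fixes $\mathcal J_k\omega^k$, and its $t$-th iterate is $\sqrt2\beta^{t/2}$-Lipschitz.

## III. A lower bound on the number of inner iterations

We consider two patterns of step sizes, with arbitrary $\sigma_i$:

- **(a)** The $\rho_i$ are not all equal. We set $h=\min_i\rho_i$.
- **(b)** For all $i$, $\rho_i=\rho$ and $\tau_i=\tau\ne\rho$. We set $h=\min(\rho,\tau)$.

The *value* of a v-GNE is the least value of $\phi$ over the zeros of $\mathcal T$ with that primal part.

**Proposition 1.** Fix the graph, parameters satisfying Assumption 3, step sizes smaller than $1/(2\alpha)$ satisfying (a) or (b), and $\kappa\in(0,1)$. There exist an integer $\underline t$, a game and a selection function with the following properties.

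Assumptions 1–2 hold, with $L_F$, $L_{\nabla\phi}$ and $\|A_i\|$ as small as desired. There is a unique worst v-GNE $x^{\rm w}$, of value $\phi^{\rm w}>\phi^*$. For each $k_0$, there are initial points arbitrarily close to $\mathcal S$ such that, whenever
$$\underline t\le t_k\le\kappa\,\frac{\ln(1/\gamma_k)}{2\ln\frac1{1-\alpha h}}\qquad\text{for all }k\ge k_0,\tag{4}$$
the iterates of (2)–(3) behave as follows.

1. We have $\limsup_k\phi(\omega^k)=\phi^{\rm w}$. If $t_k\to\infty$, then $\operatorname{dist}(\omega^k,\operatorname{zer}\mathcal T)\to0$ and $x^{\rm w}$ is a limit point of $(x^k)$.
2. If $\kappa\le1/5$, the game does not depend on $(\gamma_k)$, and $\phi(\omega^k)=\phi^{\rm w}$ for all large $k$. If also $t_k\to\infty$, then $x^k\to x^{\rm w}$.

Since the data can be made small, step sizes tuned as in Remark 1 to any positive bounds on the data are admissible for this game.

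The construction has two parts. A linear part turns the truncation error into growth of a slow rotation. A nonlinear part supplies such rotations at infinitely many scales and converts them into a drift along the equilibrium set.

### A. The linear part

Let $\epsilon>0$ be small. In case (a), label the agents so that 1 and 2 are neighbours and $h=\rho_1<\rho_2$. Let $M_0$ be $\epsilon$ times the Laplacian of the path $1\!-\!2\!-\!3\!-\!4$, and set
$$W_0=\operatorname{diag}(\rho_1,\rho_1,\rho_2,\rho_2)^{-1},\quad v=\tfrac12(1,1,1,1),$$
$$a_1=e_1-e_2,\quad a_2=e_4-e_3,\quad p_1=2e_1,\quad p_2=2e_4.$$
In case (b), set $v=(1,0,1)/\sqrt2$, $a_1=a_2=e_2$, $p_1=p_2=\sqrt2e_1$, and
$$M_0=\epsilon\begin{bmatrix}0&1&0\\-1&3&1\\0&-1&0\end{bmatrix},\qquad W_0=\begin{bmatrix}1/\rho&0&0\\0&1/\rho&0\\0&-2\epsilon&1/\tau\end{bmatrix}.$$
In both cases, let $W=\operatorname{diag}(W_0,W_0)$, $V=\operatorname{diag}(v,v)$, $P=\operatorname{diag}(p_1,p_2)$, and
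$$M=\begin{bmatrix}M_0&0\\\pm\epsilon a_2a_1^\top&M_0\end{bmatrix},\qquad E=I-W^{-1}(M+\alpha I).$$
Note that $V^\top V=V^\top P=I_2$.

**Lemma 2.** For small $\epsilon$, $M$ is monotone and $\ker M=\ker M^\top=\operatorname{ran}V$. There is $q\in(0,1)$, tending to $1-\alpha h$ as $\epsilon\to0$, such that $E^t/(tq^t)$ has a limit $E_\infty$. For one choice of the sign, $V^\top E_\infty V=c_0e_2e_1^\top$ with $c_0>0$.

We fix this sign from now on.

### B. The nonlinear part and the game

Take $0<\mu_0\le1/8$, frequencies $0<\mu_{j+1}\le\mu_j^2$, and radii $r_0=1$, $r_{j+1}=\mu_jr_j/4$. For $z\in\mathbb R^2$ and $s\in[0,1]$, define
$$g(z)=3\min\{(\|z\|-1)_+,2\}\frac z{\|z\|}+\min\{(\|z\|-2)_+,1\}\,z^\perp,\qquad g(0)=0,$$
$$\psi(z,s)=\frac{\mu_0}2\Big(\|z\|-\frac12\Big)_+^2+\sum_{j\ge1}\mu_j^2\Big(\|z\|-\frac{r_j}8(1+s)\Big)_+^2,$$
$$f(z,s)=\nabla_z\psi(z,s)+\sum_{j\ge1}\mu_j^2r_j\,g\Big(\frac z{\mu_jr_j}\Big).$$
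The $j$-th summand of $\psi$ is a multiple of the squared distance to the cone $\{8\|z\|\le r_j(1+s)\}$, and we use this expression to extend $\psi$ to all $s$. Set
$$\mathcal F(\xi,s)=\big(M\xi+Pf(P^\top\xi,s),\ \partial_s\psi(P^\top\xi,s)\big).$$
In the games below, $s$ ranges over $[0,1]$ and each primal entry of $\xi$ over $[-4,4]$.

*Case (a).* Agent 1 controls $(\xi_1,\xi_2,\xi_5,\xi_6,s)$ and agent 2 the other entries of $\xi$. Their pseudogradient is $\mathcal F$. Any further agent minimizes $\epsilon x_i^2$ over $[-1,1]$. We take $A_i=0$ and $b_i=1$.

*Case (b).* The entries $(\xi_3,\xi_6)$ stand for $\lambda_i-(4,4)$. The game consists of $N$ copies of $(\xi_1,\xi_2,\xi_4,\xi_5,s)$. The pseudogradient of each copy is given by the corresponding rows of $\mathcal F$ at $\xi_3=\xi_6=-4$. Agent $i$ controls $(\xi_1,\xi_5,s)$ of copy $i$ and $(\xi_2,\xi_4)$ of copy $i+1$ modulo $N$. In terms of its own variables, $A_ix_i=\epsilon(\xi_2,\xi_5)$ and $b_i=0$. If costs may depend only on neighbours, as in [1], this case needs the graph to contain the edges $\{i,i+1\}$, which is automatic for $N=2$.

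In both cases, $\phi(\omega)$ is the sum of the $s$-variables plus $\epsilon\operatorname{dist}(\omega,\mathcal X\times[0,8]^{Nm}\times\{0\})^2$.

**Lemma 3.** These data define a game satisfying Assumptions 1–2, with $L_F=O(\epsilon+\mu_0)$ and $L_{\nabla\phi}=2\epsilon$. Its v-GNEs are the points at which all primal variables other than the $s$-variables vanish. The value of such a point is the sum of its $s$-variables.

Start (3) with $\nu=0$, $s=0$ and $\xi=Vz^0$. In case (a), set the remaining variables to zero. In case (b), let all copies and all $\lambda_i$ coincide, which (2) preserves. As long as $\|\xi\|<4$, the update (2) reduces to
$$\begin{aligned}\xi^{k,t+1}&=\xi^{k,t}-W^{-1}\big[M\xi^{k,t}+Pf(P^\top\xi^{k,t},s^{k,t})+\alpha(\xi^{k,t}-\xi^k)\big],\\ s^{k,t+1}&=\operatorname{proj}_{[0,1]}\big(s^{k,t}-\rho_1[\partial_s\psi(P^\top\xi^{k,t},s^{k,t})+\gamma_k+\alpha(s^{k,t}-s^k)]\big).\end{aligned}\tag{5}$$
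The next lemma says that the rotation at scale $r_j$ persists while $q^{t_k}$ exceeds a multiple of $\mu_j$.

**Lemma 4.** There exist $\underline t,\Lambda,\bar\mu>0$, depending only on $M,W,P,\alpha$, with the following property. Let $\mu_0\le\bar\mu$, fix $k_0$, and let $z^0\neq0$ be small enough. If $t_k\ge\underline t$ for $k\ge k_0$, then the solution of (5) satisfies:

1. $\|\xi^{k,t}\|\le3$ for all $k$ and $t\le t_k$.
2. For all large $j$ and all $k\ge k_0$, if $q^{t_l}\ge\Lambda\mu_j$ for $k_0\le l\le k$, then $\|P^\top\xi^{k,t}\|\ge r_j/2$ for all $t\le t_k$.

While the rotation persists, the cones push $s$ upwards with a force of order at least $\mu_j^2r_j^2$. We will choose the scales so that this beats the selection force $\gamma_k$.

## IV. Upper bounds

As in [2], we monitor the distance to $\mathcal S$.

**Lemma 5.** Let Assumptions 1–3 hold. For each $\iota>0$ there is $c>0$ such that, for all large $k$ and all $\zeta$,
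$$d(\mathcal J_k\zeta)^2\le(1-c\gamma_k)d(\zeta)^2+c\gamma_k\iota-\tfrac12\|\mathcal R_k\zeta\|^2.$$

**Proposition 2.** Under Assumptions 1–4, if $\beta^{t_k}=o(\gamma_k)$, then $d(\omega^k)\to0$.

When all step sizes are equal, the inner iterates stay close to the image under $\mathcal J_k$ of a line segment. Truncation then acts essentially as a relaxation of the outer step.

**Lemma 6.** Let Assumptions 1–4 hold with $\Psi=I/h$, and set $p=1-\alpha h$ and $\bar\beta=\max(\beta,p)$. For any $\zeta$, let $\eta=\langle\mathcal R_k\zeta-\mathcal R_k\omega^k,\zeta-\omega^k\rangle^{1/2}$. Then, for $t\ge1$,
$$\big\|y^{k,t}-\mathcal J_k(\omega^k+p^t(\zeta-\omega^k))\big\|\le26\,t\,\bar\beta^{(t-1)/2}\big(\|\omega^k-\mathcal J_k\zeta\|+\eta\big).$$

**Proposition 3.** Let Assumptions 1–4 hold with $\Psi=I/h$, and let $1/\gamma_{k+1}-1/\gamma_k\to0$. Choose $\bar t$ such that $t\bar\beta^{(t-1)/2}\le10^{-3}$ for all $t\ge\bar t$. If $t_k\ge\bar t$ for all $k$, then $d(\omega^k)\to0$.

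**Remark 2.** The tuning rule of [1] allows equal step sizes, and Proposition 3 covers $\gamma_k=\gamma_0(k+1)^{-a}$ for $0<a<1$. Neither upper bound needs the coordinator to run a stopping test.

## V. Comparison of the bounds

Let $h$ be as in (a) or (b), and let the step sizes tend to zero under Assumption 4, with $\alpha$, $L_G$ and $D$ fixed. The threshold in (4), at $\kappa=1$, is $(1+O(h))\ln(1/\gamma_k)/(2\alpha h)$.

If $h$ is the smallest of all step sizes, then $1/h\le\|\Phi\|\le1/h+\|D\|$ and $\delta\ge1/(2h)$. Hence $\ln(1/\beta)=2\alpha h(1+O(h))$, and Proposition 2 has the same leading constant. Otherwise $\|\Phi\|\le2/h$, and the constants differ by a factor of at most $2+O(h)$.

| Result | Setting | Inner iterations |
|---|---|---|
| [1] | unbounded domain, coercive $\phi$ | eventually $\infty$ |
| [2], [4], [5] | bounded domain | inner error $o(\gamma_k)$, ensured by $\beta^{t_k/2}=o(\gamma_k)$ |
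| Proposition 2 | unbounded domain, quadratic growth | $\beta^{t_k}=o(\gamma_k)$ suffices |
| Proposition 1 | step sizes (a) or (b) | $t_k\to\infty$ with $(1-\alpha h)^{2t_k}\ge\gamma_k^\kappa$, $\kappa<1$, fails |
| Proposition 3 | quadratic growth, equal steps, slow weights | $t_k=\bar t$ suffices |

*Table I. Requirements on the inner layer.*

**Remark 3.** Proposition 1 concerns algorithm (3), not the selection problem itself. It does not cover schedules with $t_k<\underline t$ infinitely often. We also leave open whether bounded $t_k$ suffices for the remaining step sizes, which form a set of measure zero.

## VI. Conclusion

For selection functions with quadratic growth, the Tikhonov-pFB algorithm does not need exact inner solutions. For almost all step sizes, the required growth of its inner loop is logarithmic in $1/\gamma_k$. Slower growth can lead to the worst equilibrium while the equilibrium residual tends to zero. With equal step sizes and slowly decaying weights, a fixed inner loop is enough.

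## Appendix

### A. Proof of Lemma 1

The backward step is nonexpansive in $\|\cdot\|_\Phi$. The operator in the forward step is $\alpha$-strongly monotone and $L_G$-Lipschitz. Thus the forward step maps a difference $u$ to one with squared $\Phi$-norm at most
$$\|u\|_\Phi^2-2\alpha\|u\|^2+L_G^2\|u\|^2/\delta\le\beta\|u\|_\Phi^2.$$
Moreover, $L_G^2/\delta^2<\alpha/\delta\le2\alpha/\|\Phi\|<1$. Passing to the Euclidean norm costs a factor $\sqrt2$. The fixed-point equation of $\mathcal P_k$ is the inclusion that defines $\mathcal J_k\omega^k$. ∎

### B. Proof of Lemma 2

In both cases, $u^\top M_0u\ge\epsilon(a_l^\top u)^2$ for $l=1,2$. Hence, for $\xi=(u,u')$,
$$\xi^\top M\xi\ge\tfrac12\big(u^\top M_0u+u'^\top M_0u'\big)\ge0.\tag{6}$$
Since $\ker M_0=\mathbb Rv$ and $a_1^\top v=0$, we have $\ker M=\operatorname{ran}V$. A monotone matrix has the same kernel as its transpose.

We show below that $E_0=I-W_0^{-1}(M_0+\alpha I)$ has a simple, strictly dominant eigenvalue $q=1-\theta>0$. By continuity, $q\to1-\alpha h$. Its spectral projector is $\Pi=\pi\varpi^\top W_0$, where $\pi$ and $\varpi$ are suitably scaled right and left null vectors of $M_0+\alpha I-\theta W_0$.

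The diagonal blocks of $E^t$ are $O(q^t)$, and its lower block is $\mp\epsilon\sum_{l<t}E_0^{t-1-l}W_0^{-1}a_2a_1^\top E_0^l$. Since $E_0^l/q^l\to\Pi$, the limit $E_\infty$ exists, with
$$c_0=\mp(\epsilon/q)\,(\varpi^\top a_2)(a_1^\top\pi)(v^\top\Pi v).$$
It remains to find $q$ and to check that the three factors are nonzero.

*Case (a).* For small $\epsilon$, $E_0$ is nonnegative and irreducible with positive diagonal. The Perron–Frobenius theorem gives $q$ and $\pi>0$, with $v^\top\Pi v>0$. By symmetry, $\varpi$ is a multiple of $\pi$. Summing the rows of $(M_0+\alpha I-\theta W_0)\pi=0$ shows that $\alpha\rho_1<\theta<\alpha\rho_2$. The first and last rows then give
$$\epsilon a_1^\top\pi=(\theta/\rho_1-\alpha)\pi_1\ne0,\qquad\epsilon a_2^\top\pi=(\theta/\rho_2-\alpha)\pi_4\ne0.$$

*Case (b).* At $\epsilon=0$, $E_0=\operatorname{diag}(1-\alpha\rho,1-\alpha\rho,1-\alpha\tau)$. The upper left block of $\partial_\epsilon E_0$ is $-\rho\left[\begin{smallmatrix}0&1\\-1&3\end{smallmatrix}\right]$. Its eigenvalues $-\rho\ell_\pm$, with $\ell_\pm=(3\pm\sqrt5)/2$, are real and distinct. By first-order perturbation theory [12, Sec. II.2], the eigenvalues of $E_0$ are real, positive and simple for small $\epsilon>0$, and its spectral projectors converge to $e_3e_3^\top$ and to those of this block. Thus $v^\top\Pi v$ tends to $1/2$ if $\tau<\rho$, and to $1/(2(1-\ell_-^2))$ otherwise.

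With $X=\alpha-\theta/\rho$ and $Y=\alpha-\theta/\tau$,
$$M_0+\alpha I-\theta W_0=\begin{bmatrix}X&\epsilon&0\\-\epsilon&X+3\epsilon&\epsilon\\0&-\epsilon(1-2\theta)&Y\end{bmatrix},\qquad0<\theta<\tfrac12.$$
If $\pi_2=0$, the middle row gives $\pi_1=\pi_3\ne0$. If $\varpi_2=0$, the middle column gives $\varpi_1=(1-2\theta)\varpi_3\ne0$. Either way, the other two equations force $X=Y=0$, which contradicts $\rho\ne\tau$. ∎

### C. Proof of Lemma 3

Write $g(z)=a(r)z/r+b(r)z^\perp$ with $r=\|z\|$. This map is Lipschitz. In the polar frame, the symmetric part of its Jacobian has diagonal entries $a',a/r\ge0$ and off-diagonal entry $\pm rb'/2$. The latter vanishes outside $2<r<3$, where $a'a/r\ge9/2\ge r^2/4$. So $g$ is monotone. The function $\psi$ is convex with $O(\mu_0)$-Lipschitz gradient. Therefore $F$ is monotone and $O(\epsilon+\mu_0)$-Lipschitz.

The block of $M$ on any one agent's variables is symmetric, and the two entries of $P^\top\xi$ belong to different agents. Hence each $F_i$ is a gradient in $x_i$. Its primitive $J_i$ is convex in $x_i$ by monotonicity. Slater's condition and the claims on $\phi$ are immediate.

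The stated points are zeros of $\mathcal T$ with $\nu=0$, and with $\lambda_i=0$ in case (a) or $\lambda_i=(4,4)$ in case (b). This also gives their values. In particular $0$ is a v-GNE, so every v-GNE $x$ satisfies $\langle F(x)-F(0),x\rangle=0$. Since $\langle g(z),z\rangle>0$ for $\|z\|>1$ and $\mu_jr_j\to0$, this forces $P^\top\xi=0$ and $\xi^\top M\xi=0$. By (6), the primal entries of $\xi$ vanish. So do the variables of any further agents. ∎

### D. Proof of Lemma 4

The constants $C$, and those in $O(\cdot)$, depend only on $M,W,P,\alpha$. We choose $\underline t$ large and then $\bar\mu$ small. Let
$$z^k=V^\top\xi^k,\quad w^k=M\xi^k,\quad H=(M+\alpha I)^{-1},\quad Q_k=\sum_{l<t_k}E^lW^{-1}=(I-E^{t_k})H.$$

*Step 1: the response to a constant force.* The matrix $M$ is invertible on $\mathcal V=\ker V^\top=\operatorname{ran}M$, and $\|(M+\alpha I)u\|^2\ge\alpha^2\|u\|^2+\|Mu\|^2$. Thus $\alpha H$ is a strict contraction of $\mathcal V$. For large $\underline t$ and $k\ge k_0$, the matrix
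$$B_k=I-MQ_k=\alpha H+ME^{t_k}H$$
therefore contracts $\mathcal V$ by a fixed factor $\vartheta<1$.

Define $U_{k_0}=V$ and $U_{k+1}=B_kU_k$. Then $V^\top U_k=I$ and
$$U_{k+1}-V=B_k(U_k-V)+ME^{t_k}V/\alpha.$$
Hence $\|U_k-V\|\le C\sup_{t\ge\underline t}\|E^t\|$. By Lemma 2,
$$G_k:=\alpha V^\top Q_kU_k=I-\alpha V^\top E^{t_k}HU_k=I-t_kq^{t_k}\big(c_0e_2e_1^\top+o(1)\big),$$
where $o(1)\to0$ uniformly as $\underline t\to\infty$.

The matrices $M,W,V,V^\top$ are block lower triangular with two equal diagonal blocks. Sums, products and inverses preserve this form. So, for large $\underline t$,
$$G_k=\begin{bmatrix}m_k&0\\-n_k&m_k\end{bmatrix},\qquad|m_k-1|\le\tfrac14,\qquad q^{t_k}\le n_k\le\tfrac14.\tag{7}$$

*Step 2: the iterates stay near $\operatorname{ran}V$.* Let $f_{k,t}=f(P^\top\xi^{k,t},s^{k,t})$ and $\hat f_k=\max_{t\le t_k}\|f_{k,t}\|$. By (5),
$$\xi^{k,t}-\xi^k=-\sum_{l<t}E^{t-1-l}W^{-1}(w^k+Pf_{k,l}).\tag{8}$$
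Since $\|\xi^k-Vz^k\|\le C\|w^k\|$, we obtain
$$\|\xi^{k,t}-Vz^k\|\le C(\|w^k\|+\hat f_k),\qquad\|w^{k+1}\|\le\vartheta\|w^k\|+C\hat f_k,\tag{9}$$
the second bound for $k\ge k_0$. As $\|f(z,s)\|\le C\mu_0\|z\|$, the first bound gives $\hat f_k\le C\mu_0\|\xi^k\|$ for small $\bar\mu$.

Also, $f(z,s)=o(\|z\|)$ as $z\to0$, uniformly in $s\in[0,1]$. Hence (8) shows that all iterates up to $\xi^{k_0}$ equal $Vz^0+o(\|z^0\|)$, uniformly in the $t_k$. For small $z^0$, they have norm at most 1, $\|z^{k_0}\|\ge\|z^0\|/2$, and $\|w^k\|\le\sqrt{\mu_0}\|\xi^k\|$ at $k=k_0$.

This last inequality propagates. Indeed, it implies $\|w^{k+1}\|\le(\vartheta\sqrt{\mu_0}+C\mu_0)\|\xi^k\|$ and $\|\xi^{k+1}\|\ge(1-C\sqrt{\mu_0})\|\xi^k\|$. Thus, for $k\ge k_0$,
$$\|w^k\|+\|\xi^{k,t}-Vz^k\|\le C\sqrt{\mu_0}\,\|z^k\|\le\|z^k\|/8.\tag{10}$$
In particular, $z^{k+1}$ and all $P^\top\xi^{k,t}$ lie within $\|z^k\|/4$ of $z^k$.

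*Step 3: the motion at one scale.* Fix $j\ge0$, and write $\mu=\mu_j$ and $r=r_j$. Let $\bar f(z)=\mu z^\perp$ if $j\ge1$, and $\bar f(z)=\mu(\|z\|-\frac12)_+z/\|z\|$ if $j=0$. For $\|z\|\le4r$, the terms of $f$ with index below $j$ vanish, and those with index above $j$ sum to $O(\mu^2r)$. Since $g(z)-z^\perp$ is bounded,
$$\|f(z,s)-\bar f(z)\|\le C\mu^2r\qquad\text{for }\|z\|\le4r.$$

Suppose that $\|z^k\|\le3r$ for $\ell$ consecutive indices $k=k_1,\dots,k_2$, with $k_1\ge k_0$. All sums below run over these indices. By (10), $\hat f_k\le C\mu r$, and (9) gives $\sum\|w^k\|\le C(\sqrt{\mu_0}+\ell\mu)r$.

Put $\bar f_k=\bar f(z^k)$ and $\Delta_k=\max_t\|f_{k,t}-\bar f_k\|+\|\bar f_{k+1}-\bar f_k\|$. As $\bar f$ is $\mu$-Lipschitz, (9) gives $\Delta_k\le C\mu\|w^k\|+C\mu^2r$. Hence
$$\sum\Delta_k\le C(\sqrt{\mu_0}+\ell\mu^2)r.\tag{11}$$
The vector $\chi^k=w^k+(P-U_k)\bar f_k$ lies in $\mathcal V$, and (8) yields
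$$\xi^{k+1}-\xi^k=-Q_k(\chi^k+U_k\bar f_k)+O(\Delta_k),\qquad\chi^{k+1}=B_k\chi^k+O(\Delta_k).$$
Since $\|\chi^{k_1}\|\le C\sqrt{\mu_0}\,r$, the bound (11) also holds for $\sum\|\chi^k\|$. It therefore holds for $\sum\|z^{k+1}-z^k+G_k\bar f_k/\alpha\|$.

Expanding $\Theta(z)=\|z\|^2+\eta z_1z_2$, for any $\eta\in[0,\frac12]$, we conclude that
$$\Theta(z^{k_2+1})-\Theta(z^{k_1})=-\frac1\alpha\sum\langle\nabla\Theta(z^k),G_k\bar f_k\rangle+O\big((\sqrt{\mu_0}+\ell\mu^2)r^2\big).\tag{12}$$

*Step 4: statement 1.* Suppose that $k_2+1$ is the first index with $\|z^k\|>2$, and let $k_1$ be the last earlier one with $\|z^k\|\le1$. Then $3/4\le\|z^k\|\le2$ on $[k_1,k_2]$. Take $j=0$ and $\eta=0$. By (7), each inner product in (12) is at least $\mu_0/8$. Hence
$$3\le-\ell\mu_0/(8\alpha)+C(\sqrt{\mu_0}+\ell\mu_0^2),$$
which is false for small $\bar\mu$. So $\|z^k\|\le2$, and (10) gives statement 1.

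*Step 5: statement 2.* Let $j\ge1$ satisfy $4r_j\le\|z^0\|$, so that $\|z^{k_0}\|\ge2r$. Suppose that $k_2+1>k_0$ is the first index with $\|z^k\|<r$, and that $q^{t_l}\ge\Lambda\mu$ for $k_0\le l\le k_2$. Let $k_1\le k_2$ be the last index with $\|z^k\|\ge2r$. Then $r\le\|z^k\|\le3r$ on $[k_1,k_2]$.

Take $\eta=\Lambda\mu/2\le n_k/2$. By (7),
$$-\langle\nabla\Theta(z),G_kz^\perp\rangle=2n_kz_2^2+\eta m_k(z_1^2-z_2^2)+\eta n_kz_1z_2\ge\tfrac\eta2\|z\|^2.$$
Since $\Theta(z^{k_1})\ge3r^2$ and $\Theta(z^{k_2+1})\le2r^2$, (12) gives
$$-1\ge\big(\Lambda/(4\alpha)-C\big)\ell\mu^2-C\sqrt{\mu_0}.$$
This is false for $\Lambda=4\alpha C$ and small $\bar\mu$. So $\|z^k\|\ge r_j$ under the hypothesis of statement 2, and (10) completes the proof. ∎

### E. Proof of Proposition 1

Choose $\kappa'\in(\kappa,1)$, with $\kappa'<2/9$ if $\kappa\le1/5$. Take $\epsilon$ so small that $\kappa\ln q/\ln(1-\alpha h)\le\kappa'$, and then take $\mu_0\le\bar\mu$. Condition (4) implies $q^{2t_k}\ge\gamma_k^{\kappa'}$ for $k\ge k_0$. By Lemma 4, the algorithm follows (5) at all times, so $\phi(\omega^k)=\phi^{\rm w}s^k$.

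Suppose that $j$ is large, $k\ge k_0$, and
$$\Lambda^2\mu_j^2\le\gamma_k^{\kappa'},\qquad32\gamma_k\le\mu_j^2r_j^2.\tag{13}$$
Since $(\gamma_k)$ is nonincreasing, Lemma 4 gives $\|P^\top\xi^{k,t}\|\ge r_j/2$. Thus $-\partial_s\psi\ge\mu_j^2r_j^2/16$ throughout the $k$-th inner loop. Induction on $t$ in (5) shows that $s^{k,t}\ge s^k$ and
$$s^{k+1}\ge\min\{1,\ s^k+\rho_1\mu_j^2r_j^2/32\}.\tag{14}$$

*The case $\kappa\le1/5$.* Take $\mu_{j+1}=\mu_j^2$, so that $r_j=4^{-j}\mu_j/\mu_0$. For large $k$, choose $j$ with $\mu_j^9<\gamma_k\le\mu_j^{9/2}$. Then (13) holds, because $9\kappa'<2$ and $16^j\mu_j^{1/2}\to0$. Hence $s^{k+1}\ge\min\{1,s^k+\rho_1\gamma_k\}$. Since $\sum\gamma_k=\infty$, eventually $s^k=1$.

*The case $\kappa>1/5$.* The sets $I_\ell=\{k:2^{-\ell-1}<\gamma_k\le2^{-\ell}\}$ are intervals. Since $\sum\gamma_k=\infty$, infinitely many of them satisfy $|I_\ell|\ge2^\ell/\ell^2$. Given $\mu_{j-1}$ and $r_j$, choose such an $\ell\ge1/r_j$, large enough that
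$$\mu_j:=(32\,\ell^32^{-\ell})^{1/2}/r_j\le\mu_{j-1}^2.$$
Then $\mu_j^2\le32\ell^52^{-\ell}$. As $\kappa'<1$, (13) holds throughout $I_\ell$ for large $j$. The increments in (14) over $I_\ell$ add up to at least $\rho_1\ell$, which eventually exceeds 1. So $s^k=1$ infinitely often.

Finally, let $t_k\to\infty$, and let $\mathcal J$ be the resolvent of $\mathcal T/\alpha$. We first check that the inner errors vanish. The inner map in (5) is an $O(\mu_0)$-Lipschitz perturbation of a map that contracts $\xi$ in a norm adapted to $E$ and contracts $s$ by $1-\alpha\rho_1$. For small $\mu_0$ it is therefore a contraction, uniformly in $k$, and $(\xi^{k+1},s^{k+1})$ is within $o(1)$ of its fixed point. By Lemma 4, that point eventually has $\|\xi\|<4$, so it corresponds to $\mathcal J_k\omega^k$. As $\gamma_k\to0$, we get $\omega^{k+1}-\mathcal J\omega^k\to0$.

Hence $\omega^{k+\ell}-\mathcal J^\ell\omega^k\to0$ for each $\ell$. Firm nonexpansiveness gives $\|(\mathrm{Id}-\mathcal J)\mathcal J^\ell\omega^k\|\le d(\omega^k)/\sqrt\ell$. Thus $(\mathrm{Id}-\mathcal J)\omega^k\to0$, and every limit point of the bounded sequence $(\omega^k)$ is a zero of $\mathcal T$. Lemma 3 now gives the claims on $x^{\rm w}$. ∎

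### F. Proof of Lemma 5

Let $y=\mathcal J_k\zeta$, $r=\mathcal R_k\zeta$ and $\Delta(y)=2(\phi(y)-\phi^*)/\alpha$. We have $\alpha r-\gamma_k\nabla\phi(y)\in\mathcal T(y)$. Monotonicity and convexity, applied with the projection of $\zeta$ onto $\mathcal S$, give
$$d(y)^2\le d(\zeta)^2-\|r\|^2-\gamma_k\Delta(y).$$
By quadratic growth and compactness, there is $c>0$ such that $\Delta>2cd^2$ on $\Omega$ outside a bounded set, and $\Delta>c(d^2-\iota)$ on $\operatorname{zer}\mathcal T$.

If the claim failed for infinitely many $k$, the corresponding points would satisfy
$$\tfrac12\|r\|^2+\gamma_k\Delta(y)<c\gamma_k(d(\zeta)^2-\iota)\le2c\gamma_k(d(y)^2+\|r\|^2).$$
For large $k$, this gives $\|r\|^2/4\le\gamma_k(2cd(y)^2-\Delta(y))$. So the points $y$ are bounded and $r\to0$. Any limit point is a zero of $\mathcal T$ at which $\Delta\le c(d^2-\iota)$, a contradiction. ∎

### G. Proof of Proposition 2

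Put $a_k=2\beta^{t_k}=o(\gamma_k)$. By Lemma 1, $\|\omega^{k+1}-\mathcal J_k\omega^k\|\le\sqrt{a_k}\|\mathcal R_k\omega^k\|$. Young's inequality gives
$$d(\omega^{k+1})^2\le(1+4a_k)\,d(\mathcal J_k\omega^k)^2+(\tfrac14+a_k)\|\mathcal R_k\omega^k\|^2.$$
By Lemma 5, for large $k$ the right side is at most $(1-c\gamma_k/2)d(\omega^k)^2+2c\gamma_k\iota$. Since $\sum\gamma_k=\infty$, we get $\limsup d(\omega^k)^2\le4\iota$ for every $\iota>0$. ∎

### H. Proof of Lemma 6

We drop the index $k$. Assumption 4 gives $\alpha h<1/2$ and $hL_G\le1$. It also gives $h\|D\|\le1$, since $\|D\|$ is an eigenvalue of $D+D^\top$.

For $s\in[0,1]$, define
$$\zeta_s=\omega+s(\zeta-\omega),\quad Y_s=\mathcal J\zeta_s,\quad R_s=\mathcal R\zeta_s,\quad n_s=\alpha R_s-\mathcal G(Y_s)\in\mathrm N_\Omega(Y_s).$$
The function $s\mapsto\langle R_s,\zeta-\omega\rangle$ is nondecreasing, with total increase $\eta^2$. Hence, for $a,b\in[0,s]$,
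$$s\eta^2\ge\langle R_a-R_b,\zeta_a-\zeta_b\rangle=\|R_a-R_b\|^2+\tfrac1\alpha\langle n_a-n_b+\mathcal G(Y_a)-\mathcal G(Y_b),Y_a-Y_b\rangle.$$
The operator $\mathcal G$ is the sum of a monotone map and the $L_G$-Lipschitz gradient of the convex function $\Theta=\frac12\lambda^\top\bar{\mathcal L}\lambda+\gamma\phi$. This gradient is $1/L_G$-cocoercive [11, Cor. 18.17]. Therefore
$$\|R_a-R_b\|\le\sqrt s\,\eta,\quad h\|\nabla\Theta(Y_a)-\nabla\Theta(Y_b)\|\le\sqrt s\,\eta,\quad\langle n_a,Y_a-Y_b\rangle\le\alpha s\eta^2.\tag{15}$$
The last bound holds for the $x$- and $\lambda$-blocks separately, since both contributions are nonnegative.

Let $u$ be the argument of the projection in (2), with $Y_s$ in place of $y$ and $Y_{ps}$ in place of $y^+$. Since $\zeta_s-\zeta_{ps}=\alpha h(\zeta_s-\omega)$,
$$u=Y_{ps}+R_{ps}-R_s+h[n_s+2D(Y_{ps}-Y_s)].$$
Put $s'=(2p-1)s\in[0,s]$ and $\tilde n=((n_s)_x,(n_{s'})_\lambda,0)$. The bracket differs from $\tilde n$ only in its $\lambda$-block, and there by the $\lambda$-block of
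$$\alpha(R_s-R_{s'})-\big(\nabla\Theta(Y_s)-\nabla\Theta(Y_{s'})\big)+D(2Y_{ps}-Y_s-Y_{s'}).$$
Since $2\zeta_{ps}=\zeta_s+\zeta_{s'}$, we have $2Y_{ps}-Y_s-Y_{s'}=R_s+R_{s'}-2R_{ps}$. So (15) gives $\|u-Y_{ps}-h\tilde n\|\le5\sqrt s\,\eta$.

For a closed convex set $K$, points $y,y'\in K$ and $n\in\mathrm N_K(y)$, the projection inequality gives $\|\operatorname{proj}_K(y'+hn)-y'\|^2\le h\langle n,y-y'\rangle$. Applying this blockwise with (15), we find $\|\operatorname{proj}_\Omega u-Y_{ps}\|\le6\sqrt s\,\eta$.

The points $\mathcal P(Y_s)$ and $\operatorname{proj}_\Omega u$ have the same $(x,\nu)$-block. By (2), their $\lambda$-blocks then differ by at most $2h\|D\|\cdot6\sqrt s\,\eta$. Thus $\|\mathcal P(Y_s)-Y_{ps}\|\le18\sqrt s\,\eta$. Telescoping with Lemma 1 yields
$$\|\mathcal P^t\omega-Y_{p^t}\|\le\sqrt2\,\beta^{t/2}\|\omega-Y_1\|+18\sqrt2\,\eta\sum_{l<t}\beta^{(t-1-l)/2}p^{l/2},$$
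which implies the claim. ∎

### I. Proof of Proposition 3

Let $s_k=p^{t_k}$, $\zeta^0=\omega^0$ and $\zeta^{k+1}=\omega^k+s_k(\zeta^k-\omega^k)$. Define
$$d_k=d(\zeta^k),\qquad r^k=\mathcal R_k\zeta^k,\qquad\varepsilon_k=\|\omega^k-\mathcal J_k\zeta^k\|=\|\zeta^k-\omega^k-r^k\|,$$
and let $\eta_k$ be the quantity $\eta$ of Lemma 6 at $\zeta=\zeta^k$.

*Step 1: the change of weights.* The resolvents satisfy
$$\|\mathcal J_l\zeta-\mathcal J_k\zeta\|\le|\gamma_l-\gamma_k|\,\|\nabla\phi(\mathcal J_k\zeta)\|/\alpha,\qquad\|\mathcal J_k\zeta\|\le\|\zeta\|+O(1).$$
With Lemma 1, the second bound shows that $\zeta^{k+1}$ and $\zeta^{k+2}$ are $O(1+d_k+\varepsilon_k)$. The hypothesis on the weights gives $\gamma_k-\gamma_{k+2}=o(\gamma_k^2)$. Hence
$$\delta_k:=\max_{l=k+1,k+2}\|r^l-\mathcal R_k\zeta^l\|=o(\gamma_k^2)(1+d_k+\varepsilon_k).$$
Lemma 6 now gives
$$\varepsilon_{k+1}\le(\varepsilon_k+\eta_k)/30+\delta_k.\tag{16}$$

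*Step 2: the decrease of the residual.* Suppose that $\zeta'=\zeta-\theta\mathcal R_k\zeta+e$ with $\theta\in[\frac12,1]$. Put $\Delta=\mathcal R_k\zeta'-\mathcal R_k\zeta$ and $\Gamma=\langle\Delta,\zeta'-\zeta\rangle\ge\|\Delta\|^2$. Then
$$\|\mathcal R_k\zeta'\|^2-\|\mathcal R_k\zeta\|^2=\tfrac2\theta(\langle\Delta,e\rangle-\Gamma)+\|\Delta\|^2\le-\Gamma/2+8\|e\|^2.\tag{17}$$
We apply (17) twice. The first application is from $\zeta^k$ to $\omega^k$, with $\theta=1$, $\Gamma=\eta_k^2$ and $\|e\|=\varepsilon_k$. The second is from $\omega^k$ to
$$\zeta^{k+2}=\omega^k+s_k(\zeta^k-\omega^k)-(1-s_{k+1})(\zeta^{k+1}-\omega^{k+1}),$$
with $\theta=1-s_k-s_{k+1}$. By (15), $\|r^k-\mathcal R_k\omega^k\|\le\eta_k$ and $\|r^{k+1}-\mathcal R_k\omega^k\|\le\sqrt{s_k}\,\eta_k+\delta_k$. Since $\sqrt{s_k}\le10^{-3}$, (16) shows that the second error satisfies $\|e\|\le(\varepsilon_k+\eta_k)/10+2\delta_k$.

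Adding the two inequalities, and replacing $\mathcal R_k\zeta^{k+2}$ by $r^{k+2}$, gives
$$\|r^{k+2}\|^2\le\|r^k\|^2-\tfrac12\eta_k^2+8\varepsilon_k^2+\tfrac13(\varepsilon_k^2+\eta_k^2)+o(\gamma_k^2)(1+d_k^2+\varepsilon_k^2).$$
Set $u_k=\|r^k\|^2+\|r^{k+1}\|^2+10\varepsilon_k^2$. Using (16) again, we obtain for large $k$
$$u_{k+1}\le u_k-\varepsilon_k^2+o(\gamma_k^2)(1+d_k^2).\tag{18}$$
Moreover, $\|r^{k+1}\|\le2\|r^k\|+\varepsilon_k+\delta_k$ by nonexpansiveness, so
$$u_k\le14(\|r^k\|^2+\varepsilon_k^2)+o(\gamma_k^2)(1+d_k^2).\tag{19}$$

*Step 3: the distance to $\mathcal S$.* Fix $\iota>0$ and take $c$ from Lemma 5. For large $k$,
$$d(\omega^k)^2\le(1+c\gamma_k/2)\,d(\mathcal J_k\zeta^k)^2+3\varepsilon_k^2/(c\gamma_k).$$
By convexity, $d_{k+1}^2\le s_kd_k^2+(1-s_k)d(\omega^k)^2$. Lemma 5 then gives
$$d_{k+1}^2\le(1-c\gamma_k/4)d_k^2+2c\gamma_k\iota-\tfrac14\|r^k\|^2+3\varepsilon_k^2/(c\gamma_k).$$
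Let $v_k=d_k^2+4u_k/(c\gamma_k)$. From (18) and $1/\gamma_{k+1}-1/\gamma_k\to0$,
$$v_{k+1}-v_k\le-\tfrac{c\gamma_k}4d_k^2+2c\gamma_k\iota-\tfrac14(\|r^k\|^2+\varepsilon_k^2)+o(1)u_k+o(\gamma_k)(1+d_k^2).$$
By (19), for large $k$ the right side is at most
$$-c\gamma_kd_k^2/5-u_k/60+3c\gamma_k\iota\le-c\gamma_kv_k/240+3c\gamma_k\iota.$$
Hence $\limsup v_k\le720\iota$. It follows that $\varepsilon_k\to0$ and, since $\iota$ is arbitrary, that $d_k\to0$. Finally, Lemma 5 gives $d(\omega^k)\le d(\mathcal J_k\zeta^k)+\varepsilon_k\to0$. ∎
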